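# WHEN BATCH ORDER MATTERS: BALANCED SCHEDULES AND A DEVIL'S STAIRCASE IN THE CAPACITY TAX OF GAUSSIAN SGD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two schedules can use the same batches and still have different exponential rates. On noiseless Gaussian least squares, repeating $(3,3,4,3,4)$ strictly beats repeating $(3,3,3,4,4)$ for every anisotropic covariance and every step size at most $1/(4\lambda_{\max})$. We prove the general rule. For every period and every budget of at least three samples per update, the optimal integer schedule is unique up to rotation and equals $m_k=\lfloor (k+1)\beta\rfloor-\lfloor k\beta\rfloor$, where $\beta$ is the mean batch size. The rule holds in every dimension, with no condition on spectral gaps or noise strength. It determines the exact exponential rate of the *capacity tax*, the ratio between the best integer schedule and the best globally valid monomial certificate. For scalar SGD this rate is analytic between consecutive integers. For anisotropic Gaussian SGD it has a corner at every rational in between, and the marginal value of a sample is a complete devil's staircase.

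## 1 INTRODUCTION

A budget of 17 samples for five updates cannot be divided evenly. A scheduler must choose the batch sizes and also their order. Anonymous (2027) measured the cost of integrality against one reusable monomial certificate and computed it for a scalar SGD process. There the updates commute, so $(3,3,4,3,4)$ and $(3,3,3,4,4)$ have the same risk. In higher dimension, gradient noise moves error between eigendirections and the tie breaks. The monomial capacity remains a convex minimum, but that paper obtains noncommuting integer optima only by enumerating short horizons.

Our question is: *in which order should a fractional batch size be spent, and what does the order do to the capacity tax?* We answer it for Gaussian least squares.

**The ordering thesis.** One schedule is optimal for all covariances at once. There are three statements.

1. **Exact order.** The balanced schedule and its rotations are the only minimizers of the risk multiplier per period, among all integer schedules within the budget.
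2. **Exact tax rate.** At every finite horizon the balanced schedule is within a constant factor of optimal. The log capacity tax is $N\tau(\beta)+O(1)$ for an explicit $\tau$ that vanishes only at integers.
3. **Arithmetic density law.** Between consecutive integers, $\tau$ has a corner at every rational and is differentiable at every irrational.

**Why this matters.** The optimal rounding of a mean batch size requires no knowledge of the spectrum. At a fractional mean, every monotone batch ramp loses a factor exponential in the horizon. The result also supplies a reusable lower certificate whose gap stays bounded while the monomial gap grows exponentially.

**Scope.** We consider precommitted schedules, fresh samples, a constant step, and exact labels. The objective is the true expected risk. No statement depends on computation.

**Relation to prior work.** The Gaussian moment recursion is standard (Bordelon & Pehlevan, 2022). Recent scheduling analyses derive scaling laws for batch ramps (Bordelon & Mori, 2026) or round a continuous allocation by largest remainders (Chen et al., 2026). Balanced, or Sturmian, sequences minimize convex pair energies and multimodular costs (Hubbard, 1978; Hajek, 1985), and they produce devil's staircases (Bak & Bruinsma, 1982). The Sturmian optimality theorems for matrix products that we know rest on pairs of $2\times2$ matrices (Bousch & Mairesse, 2002; Morris & Sidorov, 2013; Jenkinson & Pollicott, 2018). This includes the scalar Kalman scheduling theorem of Dance & Silander (2019). Our theorem treats an infinite alphabet of matrices of arbitrary size.

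Several ingredients are borrowed. Comparing a minimizer with its own translate is the method of Aubry & Le Daeron (1983). Lemma A.1 is a relative of the association of renewal processes with log-convex gaps (Burton & Waymire, 1986). Lemma A.3 adapts the Halmos & Vaughan (1950) proof of Hall's theorem. The monotone exchange rate in Lemma A.4 is a Spence–Mirrlees condition (Milgrom & Shannon, 1994). Appendix B follows the standard-word method of Morris & Sidorov (2013). The new step is a crossing argument that needs a sign condition only along level sets of the objective, so it does not require multimodularity.

## 2 EXACT GAUSSIAN INTERFACE AND BALANCED SCHEDULES

Draw features $\mathbf x\sim\mathcal N(0,H)$ in $\mathbb R^d$ with labels $\langle\mathbf w_*,\mathbf x\rangle$, and use half the squared error. Update $k$ averages $m_k$ gradients with step $\eta$. Let $\lambda$ list the eigenvalues of $H$, put $u=\eta\lambda$, and let $v$ list the second moments of the initial error in an eigenbasis. Products, ratios, and functions of vectors act entry by entry.

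The identity $\mathbb E[\mathbf x\mathbf x^\top M\mathbf x\mathbf x^\top]=2HMH+\operatorname{tr}(HM)H$ for symmetric $M$ gives the risk

$$J(m)=\tfrac12\lambda^\top W(m)v,\qquad W(m)=T(m_{N-1})\cdots T(m_0),\tag{2.1}$$

$$T(m)=\operatorname{diag}\delta(m)+\frac{uu^\top}{m},\qquad \delta(m)=(1-u)^2+\frac{u^2}{m}.\tag{2.2}$$

If $H$ is a multiple of the identity, $J$ is the product interface of Anonymous (2027), and order is irrelevant. From now on we assume

$$0<u_j\le\tfrac14,\qquad v_j>0,\qquad\text{the }u_j\text{ are not all equal}.\tag{2.3}$$

Let $D=\{m\in\mathbb Z_{\ge1}^N:\sum_k m_k\le B\}$ and $J^*_{\rm int}=\min_DJ$. Write

$$\beta=B/N=b+\theta,\qquad b=\lfloor\beta\rfloor,\qquad g=b^{1-\theta}(b+1)^\theta .$$

The capacity $L_{\rm fam}$ is the largest lower bound on $D$ given by one monomial that lies below $J$ on the positive orthant. Theorem 3.1 of Anonymous (2027) states that

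$$L_{\rm fam}=\min\{J(e^z):z\in\operatorname{conv}(\log D)\}.\tag{2.4}$$

**Balance.** Extend a schedule periodically. It is *balanced* if any two windows of equal length have sums differing by at most one. The balanced schedules with total $B$ are the rotations of

$$m^\beta_k=\lfloor(k+1)\beta\rfloor-\lfloor k\beta\rfloor.\tag{2.5}$$

Indeed, windows of length $n$ have average sum $n\beta$, so balance puts each sum at distance less than one from $n\beta$. Rotate so that the partial sums $\sigma_k$ maximize $\sigma_k-k\beta$ at $k=0$. Then $-1<\sigma_k-k\beta\le0$, which gives (2.5). The converse is immediate.

## 3 THE OPTIMAL ORDER OF ONE BUDGET

When a schedule is repeated, its asymptotic risk multiplier per period is the spectral radius $\rho(W(m))$.

**Theorem 3.1 (Exact order).** *Assume (2.3) and $B\ge3N$. Then*

$$\boxed{\operatorname*{arg\,min}_{m\in D}\rho(W(m))=\{\text{rotations of }m^\beta\}.}\tag{3.1}$$

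The competitors may use any positive batch sizes. Mean-square stability is not assumed.

**Mechanism.** Suppose a minimizer is unbalanced. It then crosses one of its own rotations: passing to the rotation delays noise on some time intervals and advances it on others. We show that a delay and an advance, each adjusted to preserve the multiplier, have a strictly positive mixed second derivative. A nonlinear Hall theorem converts optimality into paths made of such moves. Following these paths shows that the rotation has a strictly larger multiplier. This is impossible, since rotation preserves the spectrum. Appendix A gives the proof.

## 4 BALANCED SCHEDULES DETERMINE THE CAPACITY TAX

For rational $\beta=B/N\ge3$, define

$$F(\beta)=\frac1N\log\rho(W(m^\beta)),\qquad \tau(\beta)=F(\beta)-\log\rho(T(g)).\tag{4.1}$$

These values do not depend on how the fraction is written.

**Theorem 4.1 (Exact tax rate).** *There are positive constants $c$ and $C_b$, depending on the process but not on $N$, such that for $B\ge3N$,*

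$$c\,e^{NF(\beta)}\le J^*_{\rm int}\le J(m^\beta)\le C_b\,e^{NF(\beta)},\tag{4.2}$$

$$c\,\rho(T(g))^N\le L_{\rm fam}\le C_b\,\rho(T(g))^N.\tag{4.3}$$

*Hence $\log(J^*_{\rm int}/L_{\rm fam})=N\tau(\beta)+O_b(1)$. The function $F$ extends to a continuous convex function on $(3,\infty)$. The rate $\tau$ is zero at integers and positive elsewhere.*

*Proof.* Let $\|W\|$ be the sum of the entries of $W$. By (2.3), $J$ and $\|W\|$ agree up to fixed factors, and $\|W\|\ge\rho(W)$. Suppose every $m_k$ is a real number in $[b,b+1]$. The Perron vector of $W$ is the image of a positive vector under $T(m_{N-1})$, so the ratios of its entries are bounded independently of $N$. Thus $\|W\|\le K_b\,\rho(W)$ for a constant $K_b$. Theorem 3.1 now gives (4.2).

Concatenate long balanced blocks with two different means. Submultiplicativity of $\|\cdot\|$ and Theorem 3.1 show that $F$ is convex on the rationals. It therefore extends as claimed.

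Kingman (1961) proved that $\log\rho$ is convex on any family of matrices with log-convex entries. Apply this to a product of positive matrices, as a function of the logarithms of the entries of its factors. Averaging over rotations gives

$$\rho(T_{N-1}\cdots T_0)\ge\rho(\bar T)^N,\tag{4.4}$$

where $\bar T$ is the entrywise geometric mean of the factors.

Every $z\in\operatorname{conv}(\log D)$ has coordinate mean at most $\log g$. Each entry of $T(e^s)$ is decreasing and log-convex in $s$, so the factors $T(e^{z_k})$ have $\bar T\ge T(g)$. The point $(\log g)\mathbf 1$ lies in the hull, as the average of the rotations of $\log m^\beta$. With (2.4), these two facts prove (4.3).

Finally, (4.4) gives $F(\beta)\ge\log\rho(\bar T)$ for $\bar T_{ij}=T(b)_{ij}^{1-\theta}T(b+1)_{ij}^{\theta}$, first for rational $\beta$ and then by continuity. If $0<\theta<1$, this matrix equals $T(g)$ off the diagonal and exceeds it on the diagonal. Hence $\tau(\beta)>0$. At integers, $\tau=0$ by definition. □

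**A reusable lattice certificate.** Let $s$ be a subgradient of $F$ at $\beta_0>3$. By (4.2),

$$J(m)\ge c\,\exp\Big\{NF(\beta_0)+s\Big(\sum_km_k-N\beta_0\Big)\Big\}\tag{4.5}$$

for every horizon and every integer schedule with mean at least three. Whenever $B/N=\beta_0$, this bound certifies the balanced schedule within the factor $C_b/c$.

## 5 AN ARITHMETIC DENSITY LAW

The capacity term in (4.1) is analytic on each interval $(b,b+1)$. Any singularity of $\tau$ there comes from the integer optimum.

**Theorem 5.1 (Complete staircase).** *Fix an integer $b\ge3$. On $(b,b+1)$:*

1. *$F'_+(\beta)>F'_-(\beta)$ at every rational $\beta$.*
2. *These jumps account for the entire increase of $F'_+$. In particular, $F$ is differentiable at every irrational.*
3. *The slopes of $F$ at irrational points form a set of Hausdorff dimension zero.*

*Consequently $\tau$ fails to be differentiable exactly at the rationals of this interval.*

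Each jump is the defect in a Cauchy–Schwarz inequality, and anisotropy makes the defect positive. Appendix B gives the exact formula and the proof.

**Corollary 5.2 (Monotone ramps).** *Let $B/N\to\beta>3$ with $\beta$ nonintegral. Every sequence of monotone feasible schedules satisfies*

$$\liminf_{N\to\infty}\frac1N\log J(m)\ge(1-\theta)F(b)+\theta F(b+1)>F(\beta).$$

*Proof.* A monotone schedule has at most $\sqrt{2B}$ constant blocks. For $m\le B$, the entries of the Perron vector of $T(m)$ are within a factor $KB$ of each other, with $K$ fixed. Comparing these vectors at block boundaries gives

$$\rho(W(m))\ge(KB)^{-\sqrt{2B}}\prod_k\rho(T(m_k)).$$

By Kingman's theorem, $\log\rho(T(m))$ is convex in $m$, and it is decreasing. Jensen's inequality for its linear interpolation between integers proves the first inequality. Theorem 5.1 makes $F$ strictly convex, which proves the second. □

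Table 1: Exponential rates at a fractional mean $\beta>3$, in strictly increasing order.

| object | rate per update | attained by |
|---|---|---|
| monomial capacity | $\log\rho(T(g))$ | constant real batch $g$ |
| integer optimum | $F(\beta)$ | balanced schedule |
| best monotone schedule | $(1-\theta)F(b)+\theta F(b+1)$ | two constant blocks |

## 6 A BOUNDARY OF THE ORDERING RULE

Balance is not optimal for every contractive SGD process. Use unit steps on quadratic losses with the two equally likely Hessians

$$\begin{pmatrix}1/2&\pm1/4\\ \pm1/4&1\end{pmatrix}.$$

Both losses are strongly convex, and both updates are contractions. The diagonal second moments evolve by $\frac14\begin{pmatrix}1&c_k\\c_k&0\end{pmatrix}$ with $c_k=1/(4m_k)$. For six updates, with cyclic indices, $4^6$ times the trace of the product is

$$1+\sum_kc_kc_{k+1}+\Big[2+16(m_0+m_2+m_4)(m_1+m_3+m_5)\Big]\prod_kc_k .$$

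Compare the balanced schedule $(4,3,3,4,3,3)$ with $(4,3,4,3,3,3)$. The only term that changes is the product of the two sums, which falls from $100$ to $99$. The determinants agree, so the unbalanced schedule has the smaller spectral radius.

**Limitations.** We do not claim that the constants $1/4$ and $3$ are sharp. The condition $B\ge3N$ enters the proof of Theorem 3.1 only through (A.8), and smaller means remain open. At a finite horizon, the exact minimizer of $J$ may differ from the balanced schedule, and the factor $C_b/c$ depends on the spectrum and initialization. The gain per update can be small. Label noise and momentum are not covered.

## A CORE PROOF OF THE ORDERING THEOREM

A *profile* is a vector whose $j$th entry depends only on $u_j$. It is *nonincreasing* if that dependence is nonincreasing, and *decreasing* if the dependence is strictly decreasing. Step $k$ runs from vertex $k$ to vertex $k+1$.

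### A.1 Transfers of noise are negatively correlated

Consider an $N$-periodic sequence $T_k=\operatorname{diag}\Lambda_k+x_ky_k^\top$ built from positive profiles. Call it *admissible* if

$$\Lambda_kx_{k-1}/x_k\quad\text{and}\quad\Lambda_ky_{k+1}/y_k\quad\text{are decreasing for every }k.\tag{A.1}$$

For any profile $f$,

$$\frac{T_k(fx_{k-1})}{x_k}=f\,\frac{\Lambda_kx_{k-1}}{x_k}+\langle y_k,fx_{k-1}\rangle,\qquad \frac{T_k^\top(fy_{k+1})}{y_k}=f\,\frac{\Lambda_ky_{k+1}}{y_k}+\langle x_k,fy_{k+1}\rangle.\tag{A.2}$$

Both maps send positive nonincreasing profiles to positive decreasing ones. This remains true if the rank-one term is deleted.

For $k\le n$, the *bridge* from $k$ to $n$ is the probability law on index pairs $(i,j)$ with weights $x_{k-1}(i)\,[T_{n-1}\cdots T_k]_{ji}\,y_n(j)$.

**Lemma A.1 (Bridge correlation).** *Under a bridge of an admissible sequence, $\operatorname{Cov}(f(i),f'(j))\ge0$ for nonincreasing profiles $f,f'$. The inequality is strict if both are decreasing.*

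*Proof.* Allow any of the rank-one terms in the product to be deleted, and induct on the number retained. If none is retained, then $i=j$ and Chebyshev's association inequality applies. It is strict for decreasing profiles because $u$ takes at least two values.

Otherwise choose a step $p$ whose rank-one term is retained. The bridge is a mixture $\pi Q_0+(1-\pi)Q_1$ with $0<\pi<1$. Here $Q_0$ uses only the diagonal term at $p$, and $Q_1$ uses only the rank-one term. Under $Q_1$ the indices are independent, so

$$\operatorname{Cov}(f,f')=\pi\operatorname{Cov}_{Q_0}(f,f')+\pi(1-\pi)(\mathbb E_0f-\mathbb E_1f)(\mathbb E_0f'-\mathbb E_1f').$$

The first term has the required sign by induction.

Under $Q_1$, the index $i$ has its law from the bridge from $k$ to $p$. Under $Q_0$, that shorter bridge is reweighted at its right endpoint by

$$\Lambda_p\,(T_{p+1}^\top\cdots T_{n-1}^\top y_n)/y_p ,$$

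which is positive and nonincreasing by (A.1) and (A.2). Induction gives $\mathbb E_0f\ge\mathbb E_1f$. The same argument with time reversed gives $\mathbb E_0f'\ge\mathbb E_1f'$. □

Let $r_k$ and $l_k$ be the right and left Perron vectors of $T_{k+N-1}\cdots T_k$. Iterating (A.2) and taking limits shows that $r_k/x_{k-1}$ and $l_k/y_k$ are positive nonincreasing profiles.

Define a two-sided Markov chain of indices $a_k$ and marks $S_k\in\{0,1\}$. Step $k$ has weight

$$\Lambda_k(a_k)\mathbf 1\{a_{k+1}=a_k\}\ \text{ if }S_k=0,\qquad x_k(a_{k+1})\,y_k(a_k)\ \text{ if }S_k=1 .$$

A path from vertex $k$ to vertex $n$ has probability proportional to $r_k(a_k)\,l_n(a_n)$ times its step weights. Given $S_k=1$, the path up to vertex $k$ is independent of the path from vertex $k+1$ onward.

A *transfer at $k$* is a random variable of mean zero and of the form

$$O_k=S_k\psi(a_k)-S_{k-1}\alpha(a_k),$$

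where $\alpha$ and $\psi$ are positive nonincreasing profiles.

**Lemma A.2 (Negative correlation).** *Any transfers at vertices $k<n$ satisfy $\mathbb E[O_kO_n]<0$.*

*Proof.* First let $n=k+1$. On $\{S_k=0\}$ we have $O_k\le0\le O_n$, and the product is negative with positive probability. Since both means vanish,

$$\mathbb E[O_k\mid S_k=1]\ge0\ge\mathbb E[O_n\mid S_k=1].$$

Conditional independence given $S_k=1$ completes this case.

Now let $n\ge k+2$. Inserting $O_k$ into the path sum replaces $T_kT_{k-1}r_{k-1}$ by

$$x_k\langle\psi y_k,T_{k-1}r_{k-1}\rangle-T_k(\alpha x_{k-1})\langle y_{k-1},r_{k-1}\rangle=-f\,x_k ,$$

where $f$ is decreasing by (A.2). Likewise, inserting $O_n$ replaces $T_{n-1}^\top T_n^\top l_{n+1}$ by $+f'y_{n-1}$ with $f'$ decreasing.

Let $\mathbb E_{\rm br}$ refer to the bridge from $k+1$ to $n-1$. The condition $\mathbb EO_k=0$ reads

$$\mathbb E_{\rm br}\big[f(i)\,(l_{n-1}/y_{n-1})(j)\big]=0 .$$

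The second factor is positive and nonincreasing, so Lemma A.1 forces $\mathbb E_{\rm br}f\le0$. Similarly, $\mathbb EO_n=0$ forces $\mathbb E_{\rm br}f'\le0$. A third use of Lemma A.1 gives

$$\mathbb E_{\rm br}[f(i)f'(j)]>\mathbb E_{\rm br}f\;\mathbb E_{\rm br}f'\ge0 .$$

Finally, $\mathbb E[O_kO_n]$ is a negative multiple of the left side. □

**Derivatives.** Multiplying $x_{k-1}$ by $e^{\varepsilon\alpha}$ in every period tilts the path weights by the observable $S_{k-1}\alpha(a_k)$. Multiplying $y_k$ by $e^{\varepsilon\psi}$ tilts them by $S_k\psi(a_k)$. Let $O,O'$ be linear combinations of such observables. The standard derivative formulas for pressure (Parry & Pollicott, 1990, Chapter 4), applied to $\Phi=\log\rho(T_{N-1}\cdots T_0)$, give

$$\partial_O\Phi=\mathbb EO,\qquad\partial_O\partial_{O'}\Phi=\sum_{j\in\mathbb Z}\operatorname{Cov}\big(O,\ O'\text{ translated by }jN\big).\tag{A.3}$$

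### A.2 From level-set curvature to a global inequality

In this subsection, $\Phi$ is any smooth function of finitely many variables $s_i,t_j\in[0,1]$ with $\Phi_{s_i}<0<\Phi_{t_j}$. A bipartite graph joins the set $I$ of $s$-indices to the $t$-indices. Write $\Gamma(A)$ for the neighbors of $A\subseteq I$. For a point $z$, let $z^A$ be obtained by setting $s_i=1$ on $A$ and $t_j=1$ on $\Gamma(A)$.

The *neutral direction* of an edge $ij$ is

$$\partial_{s_i}+\mu_{ij}\,\partial_{t_j},\qquad\mu_{ij}=-\Phi_{s_i}/\Phi_{t_j}>0 .$$

A *neutral path* consists of finitely many arcs, each following the neutral direction of one edge. Thus $\Phi$ is constant along it.

**Lemma A.3 (Nonlinear Hall theorem).** *If $\Phi(z^A)\ge\Phi(z)$ for all $A\subseteq I$, then a neutral path leads from $z$ to a point where every $s_i=1$. If also $\Phi(z^I)=\Phi(z)$, that point is $z^I$.*

*Proof.* The second claim follows from the first by strict monotonicity in $t$. For the first, induct on the number of variables below one. Variables equal to one may be removed, and we may assume that $I$ is still nonempty. Call $A$ *tight* if $\Phi(z^A)=\Phi(z)$.

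Suppose a nonempty proper subset $A$ of $I$ is tight. Induction on the subgraph $(A,\Gamma(A))$ gives a neutral path to $z^A$. The hypothesis holds at $z^A$ because $(z^A)^{A'}=z^{A\cup A'}$. A second use of induction finishes the path.

Otherwise choose $i\in I$. It has a neighbor $j$, because $\Phi(z^{\{i\}})\ge\Phi(z)$. Follow the edge $ij$ until a variable reaches one or a nonempty proper set becomes tight. The hypothesis persists, since $z^I$ does not move. Then use induction or the preceding case. □

**Lemma A.4 (Crossing inequality).** *Let the graph be a disjoint union of two nonempty graphs without isolated vertices, with $s$-index sets $I_+$ and $I_-$. Assume:*

1. *$\Phi(0^A)\ge\Phi(0)$ whenever $A\subseteq I_+$ or $A\subseteq I_-$.*
2. *At every point, $\nabla^2\Phi(\nu_+,\nu_-)>0$ for every neutral direction $\nu_+$ of the first graph and $\nu_-$ of the second.*

*Then $\Phi(\mathbf 1)>\Phi(0)$.*

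*Proof.* For an edge $ij$ of the first graph, differentiation gives

$$\partial_{\nu_-}\mu_{ij}=-\nabla^2\Phi(\nu_+,\nu_-)/\Phi_{t_j}<0 .$$

So $\mu_{ij}$ strictly decreases along neutral paths of the second graph.

By Lemma A.3, take a neutral path $z(\xi)$, $0\le\xi\le\xi_1$, in the first graph, from $0$ to a point with $s_i=1$ on $I_+$. Parametrize each arc by the increase of its $s$-variable. For nonempty $A\subseteq I_-$, put

$$G_A(\xi)=\Phi(z(\xi)^A)-\Phi(0).$$

Suppose that at some time all these functions are nonnegative and $G_A=0$. Lemma A.3 on $(A,\Gamma(A))$ joins $z=z(\xi)$ to $z^A$ by a nontrivial neutral path of the second graph. Each one-sided derivative of $G_A$ therefore has the form

$$\Phi_{s_i}(z^A)+\mu_{ij}(z)\,\Phi_{t_j}(z^A)=\Phi_{t_j}(z^A)\,[\mu_{ij}(z)-\mu_{ij}(z^A)]>0 .$$

The finitely many functions $G_A$ start nonnegative. The sign of the right derivative shows that they all stay nonnegative. The sign of the left derivative then excludes a zero at any positive time. Hence $\Phi(\mathbf 1)\ge\Phi(z(\xi_1)^{I_-})>\Phi(0)$. □

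### A.3 Proof of Theorem 3.1

Let $m$ be a minimizer, extended periodically. It spends the whole budget, since $\rho(W)$ strictly decreases in each batch size. Suppose it is unbalanced. In this subsection only, set $b=\max_km_k-1$. The schedule is nonconstant with mean at least three, so $b\ge3$.

**Step 1: a crossing rotation.** Let $n$ be the least window length whose sums have range at least two. Subtract a constant from the sums $m_k+\dots+m_{k+n-1}$ to obtain integers $e_k$ with maximum $1$. Then

$$m_{k+n}=m_k+e_{k+1}-e_k .$$

The sets $I_+=\{k:e_k=1\}$ and $I_-=\{k:e_k<0\}$, taken modulo $N$, are both nonempty. Put $\varphi=\log(\delta(b)/\delta(b+1))$, and define scalars $\chi_k$ and profiles $\zeta_k$ as follows.

* If $n=1$, then $e_k=m_k-b$. Set $\chi_k=\log(m_k/b)$ and $\zeta_k=\log(\delta(b)/\delta(m_k))$.
* If $n\ge2$, windows of lengths $1$ and $n-1$ have range at most one. Thus $m_k\in\{b,b+1\}$, $e_k\in\{-1,0,1\}$, and $|e_{k+1}-e_k|\le1$. Set $\chi_k=e_k\log(1+1/b)$ and $\zeta_k=e_k\varphi$.

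In both cases,

$$m_{k+n}^{-1}=m_k^{-1}e^{\chi_k-\chi_{k+1}},\qquad\delta(m_{k+n})=\delta(m_k)\,e^{\zeta_k-\zeta_{k+1}}.\tag{A.4}$$

Write $\omega=u^2/(1-u)^2\le1/9$, which increases with $u$. Then $\chi_k-\zeta_k$ equals $\log\frac{m_k+\omega}{b+\omega}$ in the first case and $e_k\log\frac{b+1+\omega}{b+\omega}$ in the second. For $e_k\ne0$ it has the sign of $e_k$, and its absolute value is a decreasing profile.

**Step 2: an admissible interpolation.** Call step $k$ *flat* if $e_k=e_{k+1}\ne0$ and $m_k=b+1$. Let $h=1/(9b(b+1))$. Since

$$\varphi=\log\Big(1+\frac{\omega}{b(b+1+\omega)}\Big)<h,$$

the profile $h-\varphi$ is positive and decreasing.

Give each vertex $k\in I_+\cup I_-$ a profile $\gamma_k^{\leftarrow}$ acting on step $k-1$ and a profile $\gamma_k^{\rightarrow}$ acting on step $k$. Each equals $h-\varphi$ if its step is flat, and $|\chi_k-\zeta_k|$ otherwise. For $s_k,t_k\in[0,1]$, set $\Lambda_k=\delta(m_k)$ and

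$$(x_{k-1},\ m_ky_k)=\begin{cases}(u\,e^{-s_k\gamma_k^{\leftarrow}},\ u\,e^{t_k\gamma_k^{\rightarrow}}),&k\in I_+,\\ (u\,e^{t_k\gamma_k^{\leftarrow}},\ u\,e^{-s_k\gamma_k^{\rightarrow}}),&k\in I_-,\\ (u,\ u),&e_k=0.\end{cases}\tag{A.5}$$

Let $\Phi(s,t)$ be the log spectral radius of one period. Then $\Phi(0)=\log\rho(W(m))$, and $\Phi_{s_k}<0<\Phi_{t_k}$ by (A.3).

To check (A.1), differentiate in $\omega$. Since $1-u=1/(1+\sqrt\omega)$,

$$\partial_\omega\log\delta(m_k)=-\frac1{\sqrt\omega\,(1+\sqrt\omega)}+\frac1{m_k+\omega}\le-\frac54 .$$

Both $\partial_\omega\log(x_{k-1}/u)$ and $-\partial_\omega\log(y_k/u)$ lie between $0$ and $\partial_\omega\zeta_k$. For $n=1$, all these numbers lie in $[\frac1{b+\omega}-\frac1{1+\omega},\frac1{b+\omega}]$. For $n\ge2$, they have absolute value at most $1/(b(b+1))$. In either case any two differ by at most one. Both ratios in (A.1) therefore have logarithmic derivative at most $-1/4$, and the whole cube is admissible.

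**Step 3: the curvature hypothesis.** A *run* is a maximal cyclic interval of $I_+$ or of $I_-$. Within a run of $I_+$, join $s_k$ to every $t_j$ with $j$ at or after $k$. Within a run of $I_-$, join $s_k$ to every $t_j$ with $j$ at or before $k$.

A neutral direction in $I_+$ tilts by the mean-zero observable

$$\mu_{kj}\,S_j\gamma_j^{\rightarrow}(a_j)-S_{k-1}\gamma_k^{\leftarrow}(a_k).$$

Let $\kappa>0$ be the common mean of its two terms. Adding and subtracting $\kappa S_i/\mathbb ES_i$ for $k\le i<j$ writes it as a sum of transfers at the vertices $k,\dots,j$, all in $I_+$.

A neutral direction in $I_-$ tilts by $\mu_{kj}S_{j-1}\gamma_j^{\leftarrow}(a_j)-S_k\gamma_k^{\rightarrow}(a_k)$. In the same way, this is *minus* a sum of transfers at the vertices $j,\dots,k$, all in $I_-$.

The two vertex sets stay disjoint under translation by multiples of $N$. Lemma A.2 and (A.3) give hypothesis 2 of Lemma A.4.

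**Step 4: partial moves dominate feasible schedules.** Let $A\subseteq I_+$ or $A\subseteq I_-$. Replacing $A$ by $\Gamma(A)\supseteq A$ leaves its neighbor set unchanged and can only lower $\Phi(0^A)$. We may therefore assume $A=\Gamma(A)$. Thus $A$ is a union of final segments of runs of $I_+$, or of initial segments of runs of $I_-$.

Let $e_k^A,\chi_k^A,\zeta_k^A$ equal $e_k,\chi_k,\zeta_k$ for $k\in A$ and zero otherwise. The integers $m_k^A=m_k+e^A_{k+1}-e^A_k$ have total $B$. At the point $0^A$, put

$$\widetilde T_k=\operatorname{diag}(e^{-\zeta^A_{k+1}})\,T_k\,\operatorname{diag}(e^{\zeta^A_k}).$$

This changes the period product by a similarity. Unless step $k$ is flat with exactly one endpoint in $A$, (A.5) gives

$$\widetilde T_k=\operatorname{diag}\big(\delta(m_k)e^{\zeta^A_k-\zeta^A_{k+1}}\big)+m_k^{-1}e^{\chi^A_k-\chi^A_{k+1}}uu^\top.\tag{A.6}$$

We claim that $m_k^A\ge1$ and

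$$\widetilde T_k\ge T(m_k^A)\quad\text{entrywise}.\tag{A.7}$$

If neither endpoint lies in $A$, or both do, equality follows from (A.4) and (A.6). Suppose exactly one does.

* *Nonflat step, $n\ge2$.* If the other endpoint has $e=0$, then (A.4) again gives equality. Otherwise $e_k=e_{k+1}$ and $m_k=b$. The shape of $A$ forces $m_k^A=b+1$ and $\widetilde T_k=T(b+1)$.
* *Nonflat step, $n=1$, $k\in A$.* Here $m_k^A=b$ and $\widetilde T_k=T(b)$.
* *Nonflat step, $n=1$, $k+1\in A$.* The shape of $A$ and nonflatness place $b$ between $m_k$ and $m_{k+1}$. The same holds for $m_k^A=m_k+m_{k+1}-b$. The two coefficients in (A.6) are $\delta(m_k)\delta(m_{k+1})/\delta(b)$ and $b/(m_km_{k+1})$. Log-convexity of $\delta(m)$ and $1/m$ in $m$ proves (A.7).
* *Flat step.* The shape of $A$ forces $m_k^A=b+2$ and
$$\widetilde T_k=\operatorname{diag}\frac{\delta(b+1)^2}{\delta(b)}+\frac{e^{-h}}{b+1}uu^\top .$$
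The diagonal term satisfies
$$\frac{\delta(b+1)^2}{\delta(b)}\ge2\delta(b+1)-\delta(b)=\delta(b+2)-\frac{2u^2}{b(b+1)(b+2)}.$$
The rank-one term covers this deficit, because for $b\ge3$,
$$\frac{e^{-h}}{b+1}-\frac1{b+2}\ge\frac{1-(b+2)h}{(b+1)(b+2)}\ge\frac2{b(b+1)(b+2)}.\tag{A.8}$$

Thus $m^A\in D$, and optimality of $m$ gives $\Phi(0^A)\ge\log\rho(W(m^A))\ge\Phi(0)$. This is hypothesis 1.

**Step 5: contradiction.** Lemma A.4 yields $\Phi(\mathbf 1)>\Phi(0)$. But (A.6) also holds for $A=I_+\cup I_-$, where (A.4) gives $\widetilde T_k=T(m_{k+n})$ for every $k$. Rotation preserves the spectral radius, so $\Phi(\mathbf 1)=\Phi(0)$.

Hence every minimizer is balanced and is a rotation of $m^\beta$. All rotations have the same value, which completes the proof. □

## B STAIRCASE DERIVATION

Fix $b\ge3$, and put $X=T(b)$ and $Y=T(b+1)$. *Standard pairs* of words are generated from $(X,Y)$ by the rules

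$$(U,V)\mapsto(U,UV),\qquad(U,V)\mapsto(VU,V).$$

We use the same symbol for a word and its matrix product. Write $q_U$ for its length, $\beta_U$ for its mean batch, and $l_U,r_U$ for its Perron vectors, with $\langle l_U,r_U\rangle=1$.

Each word of a standard pair is balanced when repeated (Lothaire, 2002, Chapter 2), so $\log\rho(U)=q_UF(\beta_U)$. On means, the two rules perform Farey subdivision. Thus $\beta_V-\beta_U=1/(q_Uq_V)$, every pair of Farey neighbors in $[b,b+1]$ occurs, and every interior rational is some $\beta_{UV}$.

**One-sided slopes.** The words $U^nV$ and $V^nU$ belong to standard pairs. The first has mean $\beta_U+1/(q_U(nq_U+q_V))$, and $\rho(U^nV)/\rho(U)^n\to\langle l_U,Vr_U\rangle$. Letting $n\to\infty$, and treating $V^nU$ in the same way, gives

$$\log\langle l_U,Vr_U\rangle=q_VF(\beta_U)+\frac{F'_+(\beta_U)}{q_U},\qquad\log\langle l_V,Ur_V\rangle=q_UF(\beta_V)-\frac{F'_-(\beta_V)}{q_V}.\tag{B.1}$$

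**Every rational is a corner.** Let $\beta=\beta_{UV}$ and $q=q_U+q_V$, and let $l,r$ be the Perron vectors of $UV$. Apply (B.1) to the pairs $(U,UV)$ and $(VU,V)$. Since $VU=V(UV)V^{-1}$,

$$\boxed{F'_+(\beta)-F'_-(\beta)=q\log\frac{\langle l,Ur\rangle\langle l,Vr\rangle}{\rho(UV)}.}\tag{B.2}$$

Every standard pair is simultaneously similar to a pair of symmetric positive definite matrices. This holds for $(X,Y)$. If $U$ and $V$ are symmetric positive definite, then $(U,UV)$ is simultaneously similar to $(U,U^{1/2}VU^{1/2})$, and the other rule is handled likewise.

The ratio in (B.2) is invariant under simultaneous similarity. In symmetric coordinates $l=Vr/\langle r,Vr\rangle$, so the ratio equals

$$\frac{\|r\|_2^2\,\|Vr\|_2^2}{\langle r,Vr\rangle^2}\ge1 .$$

Equality would make $r$ an eigenvector of $V$, and hence of $U$. Undoing the rules would make it an eigenvector of both $X$ and $Y$. In the original coordinates, $r$ would then be a positive eigenvector of

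$$(b+1)Y-bX=\operatorname{diag}\big((1-u)^2\big).$$

This contradicts (2.3) and proves part 1 of Theorem 5.1.

**The corners exhaust the variation.** Induction on the rules gives a word $Z$ of length $q-2$ with $UV=ZXY$ and $VU=ZYX$ as words. Then $Z$ is a prefix of $UVU=UZYX$, so $UZ=ZU'$ for some nonempty word $U'$. Hence $r_U$ is proportional to $Zr_{U'}$. In the same way, $r_V$ is proportional to $Zr_{V'}$ for some nonempty word $V'$.

A positive matrix strictly contracts Hilbert's projective metric and has an image of finite diameter (Birkhoff, 1957). The distance $\varepsilon$ between $r_U$ and $r_V$ in this metric is therefore at most $K\kappa^q$, where $K$ and $\kappa<1$ depend only on $X$ and $Y$.

Scale the vectors so that $r_V\le r_U\le e^\varepsilon r_V$. Then $Vr_U\ge e^{-\varepsilon}\rho(V)r_U$ and $Ur_V\ge e^{-\varepsilon}\rho(U)r_V$. These inequalities do not depend on the scaling, so (B.1) gives

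$$F'_-(\beta_V)-F'_+(\beta_U)=q_U\log\frac{\rho(V)}{\langle l_U,Vr_U\rangle}+q_V\log\frac{\rho(U)}{\langle l_V,Ur_V\rangle}\le Kq\kappa^q.\tag{B.3}$$

The fractions with denominator at most $n$ divide $[b,b+1]$ into at most $n^2$ Farey intervals, each with $n<q\le2n$. By (B.3), the increase of $F'_+$ away from these fractions is at most $2Kn^3\kappa^n$. This tends to zero, which proves part 2.

The slopes at irrational points are covered by at most $n^2$ intervals of length at most $2Kn\kappa^n$. For every $a>0$, we have $n^2(2Kn\kappa^n)^a\to0$. This proves part 3. □
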